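# Efficient estimators are not Gaussian below the root-n rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-fitted doubly robust learner for right-censored outcomes is asymptotically Gaussian at a rate $n^\alpha$ with $\alpha<1/2$. This paper asks whether any estimator with that property can attain the optimal constant in the minimax risk. The answer is negative, for every i.i.d. model and every real estimand. An asymptotically minimax estimator has a least favourable limit law whose tails are $O(\exp(-ct^{1/\alpha}))$ and whose variance is strictly less than the fraction $2\alpha$ of the risk. Outside a meagre set, the same holds at each fixed distribution where the estimator is locally asymptotically minimax. For the doubly robust learner, a nonlinear combination of two cross-fitted estimators has stochastically smaller absolute error than the original. Conversely, the local linear version of the learner is optimal among estimators with Gaussian limits.

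*Keywords:* Asymptotic normality, bias-variance tradeoff, censoring unbiased transformation, cross-fitting, local asymptotic minimaxity.

## 1 Introduction

Two properties are commonly asked of an estimator: that its risk be as small as possible, and that its error be approximately Gaussian. In regular problems the first implies the second, since a locally asymptotically minimax estimator of a scalar is asymptotically linear (Hájek, 1972). Regression at a point is not a regular problem, and the usual goal there is to match an oracle smoother. Sandqvist (2024), adapting Kennedy (2023), achieves this for right-censored outcomes by smoothing doubly robust pseudo-outcomes. The distance from the resulting risk constant to the optimal one is left open.

Proposition 2 of Sandqvist (2024) shows that cross-fitting behaves unusually at slow rates. If the oracle has limit $\mathcal N(\mu,\sigma^2)$ at rate $n^\alpha$, then the average over $K$ folds has limit $\mathcal N(K^\alpha\mu,K^{2\alpha-1}\sigma^2)$. This is read there as a tradeoff between bias and variance. It is also a statement about tails: when $\alpha<1/2$, very large errors are much rarer for the average, whatever its bias. A Gaussian learner can therefore be used to detect its own large errors. We ask whether any estimator, linear or not, can be both Gaussian and efficient at such a rate.

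One line of earlier work compares linear estimators with arbitrary ones. Sacks and Strawderman (1982) showed that minimax linear estimators in nonparametric regression can be improved by nonlinear ones. Donoho and Liu (1991) and Fan (1993) showed that the loss from linearity is small for linear functionals on convex classes. These results restrict the model and the form of the estimator, and do not describe the distribution of an optimal estimator.

A second line concerns bias. Low (1995) determined the bias-variance tradeoff for linear functionals in Gaussian white noise. Pfanzagl (2001) and Derumigny and Schmidt-Hieber (2023) gave general lower bounds, which are applied by constructing alternatives in the model at hand. Banerjee, Durot and Sen (2019) showed that fold averaging in cube-root problems improves pointwise risk but can damage maximal risk. The supplement of Sandqvist (2024) argues heuristically that fold averaging would improve an unbiased estimator at no cost, so that such an estimator cannot have the optimal rate.

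This paper constrains the limit law of an optimal estimator without any assumption on the model, the estimand or the form of the estimator. The law must have lighter tails than every nondegenerate Gaussian, and its squared mean must exceed the fraction $1-2\alpha$ of the risk. All constants depend on $\alpha$ alone. To our knowledge neither conclusion was known in this generality. The proof uses no likelihood calculations, only the ability to rerun estimators on subsamples.

Section 2 contains the general results. Section 3 treats the doubly robust learner, and Section 4 discusses what remains open. All proofs are in the supplementary material.

## 2 Efficiency at slow rates

Let $O_1,O_2,\dots$ be i.i.d. with law $P$ in a model $\mathcal P$, and let $\psi:\mathcal P\to\mathbb R$ be the estimand. The model carries a metric in which convergence implies convergence in total variation. An estimator is a sequence $T=(T_n)$, where $T_n$ is a possibly randomized function of $O_1,\dots,O_n$.

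Fix $\alpha\in(0,1/2)$ and a rate $a_n>0$ with $a_{\lfloor tn\rfloor}/a_n\to t^\alpha$ for all $t>0$, such as $n^\alpha$ or $(n/\log n)^\alpha$. The standardized error is
$$\xi_n=a_n\{T_n-\psi(P)\}.$$
For $U\subset\mathcal P$, let $R_n(U)=\inf_{T_n}\sup_{P\in U}\mathbb E_P\{T_n-\psi(P)\}^2$ and define
$$\kappa_T(U)=\limsup_n\,\sup_{P\in U}\mathbb E_P\xi_n^2,\qquad \kappa(U)=\limsup_n a_n^2R_n(U).$$
Write $\kappa_T(P)$ and $\kappa(P)$ for the limits as $U$ runs through balls shrinking to $P$. The estimator is *asymptotically minimax* if $\kappa_T(\mathcal P)=\kappa(\mathcal P)<\infty$. It is *efficient at $P$*, or locally asymptotically minimax, if $\kappa_T(P)=\kappa(P)<\infty$. Efficiency in this sense is attainable.

**Proposition 1.** (Existence of efficient estimators.)
*Let the metric be total variation, let $\mathcal P$ be totally bounded, and let $\kappa(\mathcal P)<\infty$. Then some estimator is efficient at every $P\in\mathcal P$.*

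The proof is in Section C of the supplementary material.

### 2.1 The limit law of an efficient estimator

A *limit law* of $T$ is a weak limit of the laws of $\xi_{n_i}$ under $P_i$, where $n_i\to\infty$ and $P_i\in\mathcal P$. It is a *local limit law at $P$* if $P_i\to P$, and a *limit law under $P$* if $P_i=P$ for all $i$. A set is *meagre* if it is a countable union of nowhere dense sets. In a complete model, the complement of a meagre set is dense.

**Theorem 2.1.** (The rate constrains the limit law.)
*There are constants $c_1,c_2,\theta>0$, depending only on $\alpha$, such that the following holds for every model, estimand and estimator $T$.*

*(a) If $T$ is asymptotically minimax and $\kappa=\kappa(\mathcal P)>0$, then $T$ has a limit law $\nu$ such that*

1. $\int x^2\,\nu(\mathrm dx)=\kappa$;
2. $\nu(|x|>t\sqrt\kappa)\le c_1\exp(-c_2t^{1/\alpha})$ *for all $t>0$;*
3. $\operatorname{Var}(\nu)\le(2\alpha-\theta)\kappa$.

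*(b) There is a meagre set $\mathcal M\subset\mathcal P$ with the following property. If $P\notin\mathcal M$, $T$ is efficient at $P$, and $\kappa=\kappa(P)>0$, then $T$ has a limit law under $P$ satisfying 1–3.*

The proof is in Section B of the supplementary material. It compares $T$ with two competitors. The first projects $T_n$ onto an interval around the median of $K$ fold estimates. That median has standardized error $O(K^\alpha)$ except with probability $e^{-cK}$, which produces the exponent $1/\alpha$. The second averages $T_n$ over all subsamples of a slightly larger sample, which bounds the variance by $2\alpha\kappa$. Near equality in this bound would make $T_n$ nearly linear, and a nearly linear statistic cannot have such light tails.

**Corollary 2.1.1.** (Normality excludes efficiency.)
*Let $P\notin\mathcal M$. Suppose that under $P$, for some constants $\mu_n$, the variables $\xi_n-\mu_n$ converge in distribution to $\mathcal N(0,\sigma^2)$ with $\sigma>0$, or to any other nondegenerate infinitely divisible law. Then $T$ is not efficient at $P$.*

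Indeed, every limit law under $P$ is then nondegenerate and infinitely divisible, and such laws violate property 2 by Lemma A.3(a). If $\kappa(P)=0$, efficiency would force $\xi_n\to0$ in probability.

The corollary needs normality only at the fixed distribution $P$, with arbitrary centring. It makes no use of asymptotic linearity, so it also applies to estimators whose normality comes from a degenerate $U$-statistic. In the same way, part (a) shows that an estimator whose limit laws are all nondegenerate Gaussians is not asymptotically minimax.

### 2.2 Bias

By properties 1 and 3, the squared mean of $\nu$ is at least $(1-2\alpha+\theta)\kappa$. A kernel estimator whose bandwidth minimizes the maximal mean squared error has maximal squared bias equal to the fraction $1-2\alpha$ of its risk (Armstrong and Kolesár, 2020). Relative to its risk, an optimal estimator is therefore more biased than the optimally tuned kernel estimator. A weaker bound holds for every estimator with the optimal rate.

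**Proposition 2.** (Rate-optimal estimators are biased.)
*Let $P\notin\mathcal M$ and $0<\kappa(P)\le\kappa_T(P)<\infty$. Then $T$ has a limit law under $P$ whose squared mean is at least*
$$(1-2\alpha)\,\kappa(P)\left\{\frac{2\alpha\,\kappa(P)}{\kappa_T(P)}\right\}^{2\alpha/(1-2\alpha)}.$$

The proof is in Section C of the supplementary material. It makes the heuristic of Sandqvist (2024) precise. Some exceptional set is needed, since local linear regression is unbiased when the regression function is affine.

**Remark 1.** (Estimands with values in a Hilbert space.)
Inequality (C.1) below also holds for Hilbert-valued estimands. Letting $t\uparrow1$ in it shows that an asymptotically minimax estimator has maximal squared bias at least $(1-2\alpha)\kappa$ on the standardized scale. The estimator of Pinsker (1980) attains this bound. The strict gap $\theta$ thus depends on the estimand being a scalar. ▽

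## 3 The doubly robust learner

We use the setting of Sandqvist (2024). The full data is a càdlàg process $X$ on $[0,\eta]$, with covariate $W$ contained in $X(0)$ and outcome $Y=Y(X)$. One observes $O=(C,X^C)$, where $C>0$ is the censoring time and $X^u$ is $X$ stopped at $u$. Coarsening is at random: the density of $C$ given $X$ at $u$, with respect to a fixed measure, depends only on $X^u$. The function $G(u)=\mathbb P(C>u\mid X)$ has $G(\eta-)$ bounded away from zero.

With $M_u=\mathbb E[Y\mid X^u]$, the oracle pseudo-outcome can be written
$$Y^*=\frac{Y1_{(C\ge\eta)}}{G(\eta-)}+\frac{M_C1_{(C<\eta)}}{G(C)}-\int_{[0,\eta)}1_{(u\le C)}M_u\,\mathrm d(1/G)(u).\tag{3.1}$$
The estimand is $m(w)=\mathbb E[Y\mid W=w]$. Let $\tilde m$ be a smoother of the oracle pseudo-outcomes at $w$. For $K\ge2$, let $\hat m_K$ be the cross-fitted estimator, which applies the smoother to estimated pseudo-outcomes in each of $K$ equal folds and averages. Set $\hat m_1=\tilde m$.

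### 3.1 Improving the cross-fitted estimator

**Assumption 1.** (Linear expansion and oracle efficiency.)
The following hold uniformly over $P\in\mathcal P$.

(i) The oracle satisfies
$$n^\alpha\{\tilde m-m(w)\}=\mu_{n,P}+n^{-1/2}\sum_{i=1}^ng_{n,P}(O_i)+o_P(1).$$
Here $|\mu_{n,P}|\le B$, $\mathbb E_Pg_{n,P}=0$, $\mathbb E_Pg_{n,P}^2\to\sigma_P^2\in[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$, and $\mathbb E_P[g_{n,P}^21_{(|g_{n,P}|>\varepsilon\sqrt n)}]\to0$ for every $\varepsilon>0$.

(ii) In each fold, using estimated instead of oracle pseudo-outcomes changes the smoother by $o_P(n^{-\alpha})$. ◇

Part (i) is the usual expansion of a local polynomial smoother. Part (ii) is the conclusion of Proposition 1 in Sandqvist (2024), here required uniformly. Under this assumption, one correction improves the learner at every error level simultaneously.

**Theorem 3.1.** (Stochastic domination by cross-fitting twice.)
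*Impose Assumption 1 and let $1\le K<K'$. There is a bounded, smooth, odd and increasing function $\varphi$, depending only on $\alpha,K,K',B,\sigma_-,\sigma_+$, such that*
$$\check m=\hat m_K-n^{-\alpha}\varphi\big(n^\alpha(\hat m_K-\hat m_{K'})\big)$$
*satisfies, for every $t>0$,*
$$\liminf_n\inf_{P\in\mathcal P}\Big[P\big(n^\alpha|\check m-m(w)|\le t\big)-P\big(n^\alpha|\hat m_K-m(w)|\le t\big)\Big]>0.$$

The proof is in Section D of the supplementary material. If Assumption 1 holds only at each fixed $P$, so does the conclusion, with the same $\varphi$.

The idea of a small nonlinear perturbation goes back to Sacks and Strawderman (1982). Here the improvement is an asymptotic form of universal domination (Hwang, 1985), so it holds for every bounded nondecreasing loss of the standardized absolute error. For $K\ge2$ it only requires running the learner with two numbers of folds. For $K=1$ it shows that the oracle is itself dominated.

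### 3.2 The best Gaussian estimator

Oracle efficiency does give an exact optimality property once Gaussian limits are required. Let $W$ be scalar, let $Y$ be bounded, and take $a_n=n^{2/5}$. Fix a law $P_0$ under which $m$ is affine. Suppose that the density $f$ of $W$ and the variance $v(z)=\operatorname{Var}[Y^*\mid W=z]$ are continuous and positive at $w$.

Let $\mathcal P$ consist of the laws that share the censoring mechanism and the law of $W$ with $P_0$, have a bounded full-data density with respect to $P_0$, and satisfy
$$|m(z)-m(w)-m'(w)(z-w)|\le L(z-w)^2/2\quad\text{for all }z.$$
The metric is the uniform distance between the full-data densities. Put
$$\kappa_{\rm lin}=\tfrac34\,15^{-1/5}L^{2/5}\{v(w)/f(w)\}^{4/5}.$$

**Proposition 3.** (Efficiency bound for Gaussian estimators.)
*Let $T$ be any estimator of $m(w)$ from the censored data. Suppose that $\xi_n$ is tight under $P_0$ and that all local limit laws at $P_0$ are Gaussian, point masses included. Then one of them has second moment at least $\kappa_{\rm lin}$.*

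The proof is in Section E of the supplementary material.

The bound is attained by the oracle local linear smoother with the Epanechnikov kernel and bandwidth
$$h_n=\{15v(w)/(L^2f(w)n)\}^{1/5}.$$
By the standard bias and variance calculation (Fan, 1993) and Lindeberg's theorem, its local limit laws are Gaussian, with variance $\frac45\kappa_{\rm lin}$ and squared mean at most $\frac15\kappa_{\rm lin}$. Under Assumption 1(ii), the same is true of $\hat m_K$ when every fold uses $h_n$.

**Remark 2.** (Size of the gap.)
The proof reduces the problem to a bounded normal mean, for which the linear minimax risk is at most $1.25$ times the minimax risk (Donoho, Liu and MacGibbon, 1990). Hence $\kappa(P_0)\ge0.8\,\kappa_{\rm lin}$. In this example, giving up normality saves at most a fifth of the risk. ▽

## 4 Discussion

Below the root-n rate, a nondegenerate Gaussian limit and an optimal risk constant are incompatible, apart from a meagre set of distributions. For the doubly robust learner, no choice of kernel, bandwidth or asymptotically Gaussian second step removes the conflict. Its local linear version is nevertheless the best that Gaussian limits allow in the setting of Section 3.2.

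The results do not identify the optimal constant. The gap $\theta$ comes from a compactness argument, and the improvement in Theorem 3.1 has not been evaluated numerically and may be small. Theorem 2.1 allows $\nu$ to be a point mass, so it does not exclude Gaussian fluctuations of smaller order than the bias.

The tail exponent $1/\alpha$ agrees with the Gaussian law at $\alpha=1/2$ and with Chernoff's law at $\alpha=1/3$ (Groeneboom, 1989). We have not shown that it is the best possible exponent in Theorem 2.1.

# Supplementary material

Section A contains four lemmas, and Sections B–E contain the proofs.

## A Auxiliary results

The first lemma uses the median device of Nemirovsky and Yudin (1983).

**Lemma A.1.** (Clipping to the median of the folds.)
*Let $\kappa(U)<A^2$ with $A>0$, let $x\ge4\cdot3^\alpha A$, and put $\delta_A(x)=8x^22^{-(x/(4A))^{1/\alpha}}$. For all large $n$, every $T_n$ has a modification $T_n^{[x]}$ whose standardized error satisfies*
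$$\mathbb E_P(\xi_n^{[x]})^2\le\mathbb E_P\min(\xi_n^2,4x^2)+\delta_A(x),\qquad P\in U.$$

*Proof.* Let $K\ge3$ be the largest odd integer with $4AK^\alpha\le x$. Apply a nearly minimax estimator for $U$ to $K$ disjoint folds of size $\lfloor n/K\rfloor$. For large $n$, each fold error multiplied by $a_n$ has second moment at most $A^2K^{2\alpha}\le x^2/16$ on $U$.

Let $S$ be the median of the fold estimates and $\zeta=a_n\{S-\psi(P)\}$. If $|\zeta|>t$, then at least $(K+1)/2$ of these independent errors exceed $t$ in absolute value. For $t\ge x$, Chebyshev's inequality gives
$$P(|\zeta|>t)\le2^K\{x/(4t)\}^{K+1}\le2^{-K-2}(x/t)^4.$$
Integrating, and using $K>(x/(4A))^{1/\alpha}-2$,
$$4\,\mathbb E_P[\zeta^21_{(|\zeta|>x)}]\le2^{1-K}x^2\le\delta_A(x).$$

Let $T_n^{[x]}$ be the projection of $T_n$ onto $[S-x/a_n,S+x/a_n]$. If $|\zeta|\le x$, this interval contains $\psi(P)$, so $|\xi_n^{[x]}|\le\min(|\xi_n|,2x)$. Otherwise $|\xi_n^{[x]}|\le2|\zeta|$. ∎

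For a square-integrable, possibly randomized statistic $\xi$ of $n$ i.i.d. observations, let $\xi^{\rm lin}$ be its orthogonal projection onto the statistics $\sum_ig(O_i)$ with $\mathbb Eg=0$. Write
$$V(\xi)=\operatorname{Var}\xi,\qquad V'(\xi)=\operatorname{Var}(\xi-\xi^{\rm lin})\le V(\xi).$$
The next lemma is the variance formula of Hoeffding (1948), applied to subsample averaging (Bühlmann and Yu, 2002).

**Lemma A.2.** (Averaging over subsamples.)
*Let $n\le tN$ with $t\le1$. Let $\bar T$ be the average of $T_n$ over its randomization and over all ordered subsamples of size $n$ from $N$ observations. If $\mathbb E_P\xi_n^2<\infty$, then*
$$a_n^2\,\mathbb E_P\{\bar T-\psi(P)\}^2\le\mathbb E_P\xi_n^2-(1-t)V(\xi_n)-t(1-t)V'(\xi_n).$$

*Proof.* Averaging $\xi_n$ over its randomization and over permutations is an orthogonal projection. It preserves the mean and $\xi_n^{\rm lin}$, and does not increase $V'$. Let $V_k$ be the variance of the degree $k$ part in the Hoeffding decomposition of the result. Then $V_1=V-V'$ and $\sum_{k\ge2}V_k\le V'$. The $U$-statistic $a_n\bar T$ has variance
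$$\sum_{k\ge1}V_k\binom nk\Big/\binom Nk\le t(V-V')+t^2V'.$$
Adding $(\mathbb E_P\xi_n)^2$ gives the claim. ∎

Write $\delta=\delta_2$, and note that $14>8\cdot3^\alpha$. For integers $j,J\ge14$, define
$$\lambda_j=\frac1{j^2\delta(j)},\qquad\Psi_J(x)=\sum_{j=14}^J\lambda_j(x^2-4j^2)_+.$$
Then $\sum_j\lambda_j\delta(j)\le1$.

Suppose that variables $\chi_i$ satisfy $\mathbb E\Psi_{J_i}(\chi_i)\le b$ with $J_i\to\infty$. For each $j\ge14$, eventually $\mathbb E(\chi_i^2-4j^2)_+\le bj^2\delta(j)$, and this bound tends to zero as $j\to\infty$. Hence a subsequence converges in law, with its first two moments, to a law $\nu$. By Markov's inequality,
$$\nu(|x|>3j)\le b\,\delta(j),\qquad j\ge14.\tag{A.1}$$
In particular, $\nu(|x|>t)\le c_1\exp(-c_2t^{1/\alpha})$ with constants depending only on $\alpha$ and $b$.

**Lemma A.3.** (Nearly linear statistics cannot have light tails.)

*(a) An infinitely divisible law with $\nu(|x|>t)\le c_1\exp(-c_2t^{1/\alpha})$ for all $t>0$ is a point mass.*

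*(b) There is $\theta\in(0,\alpha]$, depending only on $\alpha$, such that for $n,J\ge1/\theta$ no statistic $\xi$ of $n$ i.i.d. observations satisfies*
$$V(\xi)\ge\alpha,\qquad V'(\xi)\le3\theta,\qquad\mathbb E\Psi_J(\xi)\le3.$$

*Proof.* Part (a) is classical (see Steutel, 1974), and we include a short argument. Let $Z,Z'$ be independent with law $\nu$ and variance $\tau^2$. For each $k$, the variable $Z-Z'$ is distributed as a sum of $k$ i.i.d. symmetric variables with variance $2\tau^2/k$. Since $\cosh x\ge1+x^2/2$,
$$\mathbb Ee^{s(Z-Z')}\ge\lim_{k\to\infty}(1+s^2\tau^2/k)^k=e^{s^2\tau^2}.$$
The tail bound and Young's inequality give $\log\mathbb Ee^{s(Z-Z')}=O(s^{1/(1-\alpha)})=o(s^2)$ as $s\to\infty$. Hence $\tau=0$.

If (b) fails, take counterexamples along a sequence $\theta\to0$. A subsequence converges to a law $\nu$ that has variance at least $\alpha$ and satisfies (A.1) with $b=3$. Since $V'\to0$, this law is also the limit of $\mathbb E\xi+\xi^{\rm lin}$, which is a sum of $n\to\infty$ i.i.d. terms. So $\nu$ is infinitely divisible, contradicting (a). ∎

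The last lemma is a category argument. Such arguments have long been used in estimation theory; see Le Cam and Schwartz (1960).

**Lemma A.4.** (From local to pointwise limits.)
*For every $T$ there is a meagre set $\mathcal M$ such that, if $P\notin\mathcal M$ and $\kappa(P)<\infty$, every local limit law at $P$ is a limit law under $P$.*

*Proof.* The set $\mathcal P_0=\{P:\kappa(P)<\infty\}$ is open. We first show that $\psi$ is continuous on it. Take a ball $U$ with $\kappa(U)<\infty$, and let $\varepsilon>0$. For some $n$, some estimator is within $\varepsilon$ of $\psi$ with probability at least $3/4$ throughout $U$. If $P,Q\in U$ have total variation distance below $1/(2n)$, the two corresponding events intersect. Thus $|\psi(P)-\psi(Q)|\le2\varepsilon$.

It follows that, for each $n$, the law $\nu_n(P)$ of $\xi_n$ under $P$ is weakly continuous on $\mathcal P_0$. For $\mathcal O$ in a countable base of the weak topology and $l\ge1$, the set
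$$F_{\mathcal O,l}=\{P\in\mathcal P_0:\nu_n(P)\notin\mathcal O\text{ for all }n\ge l\}$$
is closed in $\mathcal P_0$. Its boundary in $\mathcal P_0$ is therefore nowhere dense. Let $\mathcal M$ be the union of these boundaries.

Suppose that $P\in\mathcal P_0\setminus\mathcal M$ and that $\nu$ is not a limit law under $P$. Then $P\in F_{\mathcal O,l}$ for some $l$ and some $\mathcal O\ni\nu$. Since $P$ is not a boundary point, a neighbourhood of $P$ lies in $F_{\mathcal O,l}$. So $\nu$ is not a local limit law at $P$. ∎

## B Proof of Theorem 2.1

For (a), let $U_i=\mathcal P$. For (b), let $U_i$ be the ball of radius $1/i$ around $P$, and take $\mathcal M$ from Lemma A.4. Rescale $a_n$ so that $\kappa=1$. In both cases $\kappa(U_i)\to1$ and $\kappa_T(U_i)\to1$.

Take $\theta$ from Lemma A.3 and fix $J\ge\max(14,1/\theta)$. Let $y\in(0,1/2)$ be so small that
$$p=y\theta\sum_{j=14}^J\lambda_j<1.$$
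Choose $i\ge J$ with $1-y^2<\kappa(U_i)\le\kappa_T(U_i)<1+y^2$.

For a large sample size $N$, put $n=\lfloor(1-y)N\rfloor$ and define a randomized estimator as follows.

- With probability $1-p$, use the subsample average $\bar T$ of Lemma A.2.
- With probability $y\theta\lambda_j$, for $14\le j\le J$, use $T_n^{[j]}$ from Lemma A.1 on the first $n$ observations, with $U=U_i$ and $A=2$.

For $Q\in U_i$, write $\rho=\mathbb E_Q\xi_n^2$, and let $V,V'$ refer to $\xi_n$ under $Q$. For large $N$ we have $\rho\le1+y^2$ on $U_i$. Apply Lemma A.2 with $t=1-y$, and Lemma A.1 with $\min(x^2,4j^2)=x^2-(x^2-4j^2)_+$. The risk of the randomized estimator at $Q$, multiplied by $a_n^2$, is then at most
$$\rho-y\big\{(1-p)(1-y)(V+V')+\theta\,\mathbb E_Q\Psi_J(\xi_n)-\theta\big\}.\tag{B.1}$$

On the other hand,
$$\limsup_Na_n^2R_N(U_i)=(1-y)^{2\alpha}\kappa(U_i)\ge1-2\alpha y-O(y^2),$$
with an absolute constant in the remainder. Hence there are arbitrarily large $N$ for which some $Q\in U_i$ makes (B.1) at least $1-2\alpha y-O(y^2)$. For this $Q$, the braces in (B.1) are at least $-\theta$, so $\rho\ge1-O(y)$. Using $\rho\le1+y^2$ and dividing by $y$,
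$$(1-p)(1-y)(V+V')+\theta\,\mathbb E_Q\Psi_J(\xi_n)\le2\alpha+\theta+O(y).$$

Here $V+V'\le2\rho\le4$, and $p\to0$ as $y\to0$ with $J$ fixed. Taking $y$ small enough, we obtain $n_J\ge J$ and $Q_J\in U_J$ such that, under $Q_J$,
$$|\mathbb E\xi_{n_J}^2-1|\le1/J,\qquad V+V'+\theta\,\mathbb E\Psi_J(\xi_{n_J})\le2\alpha+2\theta.\tag{B.2}$$

If $V\ge2\alpha-\theta$, then $V\ge\alpha$, and (B.2) gives $V'\le3\theta$ and $\mathbb E\Psi_J(\xi_{n_J})\le3$. Lemma A.3(b) excludes this. Therefore
$$V<2\alpha-\theta,\qquad\mathbb E\Psi_J(\xi_{n_J})\le2/\theta,$$
where the second bound follows from (B.2).

Let $J\to\infty$. By the argument leading to (A.1), with $b=2/\theta$, a subsequence of the laws converges with its first two moments to a law $\nu$ satisfying properties 1–3. This proves (a). In case (b) we have $Q_J\to P$, so $\nu$ is a local limit law at $P$, and Lemma A.4 completes the proof. ∎

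## C Proofs of Propositions 1 and 2

### C.1 Proof of Proposition 1

Write $B(P,r)$ for the open ball of radius $r$, and fix $\varepsilon>0$. Cover $\mathcal P$ by finitely many balls $B(Q_i,\varepsilon)$, and put $U_i=B(Q_i,4\varepsilon)$. Let $S_{n,i}$ have maximal risk at most $R_n(U_i)+\varepsilon/a_n^2$ on $U_i$. By Jensen's inequality it may be taken symmetric and nonrandomized. Choose $A^2>\kappa(\mathcal P)$ and $x$ as in Lemma A.1 with $\delta_A(x)\le\varepsilon$.

We use the minimum distance estimator of Yatracos (1985). It selects an index $\hat\imath$ such that the total variation distance from $Q_{\hat\imath}$ to $P$ is at most three times the smallest such distance, plus twice the largest empirical deviation over a fixed finite class of sets. A fixed number $l$ of observations therefore suffices to make the probability that $P\notin U_{\hat\imath}$ at most $\varepsilon/(4x^2)$, for all $P$.

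Compute $\hat\imath$ from the first $l$ observations, and let $T_n=(S_{n,\hat\imath})^{[x]}$. With $H_i=\min[a_n^2\{S_{n,i}-\psi(P)\}^2,4x^2]$, Lemma A.1 gives
$$\mathbb E_P\xi_n^2\le\sum_{i:P\in U_i}\mathbb E_P[1_{(\hat\imath=i)}H_i]+2\varepsilon.$$
Since $H_i$ is symmetric, its Hoeffding decomposition gives
$$\operatorname{Var}\,\mathbb E[H_i\mid O_1,\dots,O_l]\le(l/n)\operatorname{Var}H_i\le16x^4l/n.$$
Each summand is thus $P(\hat\imath=i)\,\mathbb E_PH_i+o(1)$, uniformly in $P$. For all large $n$ and all $P$, it follows that
$$\mathbb E_P\xi_n^2\le a_n^2R_n(B(P,8\varepsilon))+4\varepsilon.$$
Letting $\varepsilon=\varepsilon_n\to0$ slowly enough gives an estimator with $\kappa_T(B(P,r))\le\kappa(B(P,2r))$ for all $P$ and $r>0$. Now let $r\to0$. ∎

### C.2 Proof of Proposition 2

For $U$ with $\kappa_T(U)<\infty$, put $\beta(U)=\limsup_n\sup_{Q\in U}(\mathbb E_Q\xi_n)^2$. Lemma A.2 with $n=\lfloor tN\rfloor$ gives
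$$t^{2\alpha}\kappa(U)\le t\,\kappa_T(U)+(1-t)\beta(U),\qquad0<t<1.\tag{C.1}$$
Let $U$ shrink to $P$, and write $\beta$ for the limit of $\beta(U)$. Then $\beta\ge t^{2\alpha}\kappa(P)-t\kappa_T(P)$. For $t^{1-2\alpha}=2\alpha\kappa(P)/\kappa_T(P)$, the right side is the stated bound.

Choose $n_i\to\infty$ and $P_i\to P$ along which the squared means tend to $\beta$ and the second moments stay bounded. A subsequence converges in law, together with its means, to a local limit law at $P$. Apply Lemma A.4. ∎

## D Proof of Theorem 3.1

### D.1 Reduction to a Gaussian problem

By Assumption 1, uniformly in $P$,
$$n^\alpha\{\hat m_K-m(w)\}=K^\alpha\mu_{n/K,P}+K^{\alpha-1/2}n^{-1/2}\sum_{i=1}^ng_{n/K,P}(O_i)+o_P(1),$$
and likewise for $K'$. By Lindeberg's theorem, every sequence $(n,P_n)$ has a subsequence along which the two errors converge to a jointly Gaussian pair $(\xi,\zeta)$. The means are bounded. The variances are $K^{2\alpha-1}\sigma^2$ and $K'^{\,2\alpha-1}\sigma^2$ for some $\sigma\in[\sigma_-,\sigma_+]$.

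Write $D=\xi-\zeta=k\xi+\omega$, where $\omega$ is Gaussian, possibly degenerate, and independent of $\xi$. The Cauchy–Schwarz inequality gives
$$|k-1|\le(K'/K)^{\alpha-1/2}<1.$$
The parameters of $(\xi,\omega)$ and the coefficient $k$ thus lie in a compact set on which $k$ and $s^2=\operatorname{Var}\xi$ are positive. All constants below are uniform on this set.

It suffices to find $\varphi$ such that $\xi-\varphi(D)$ has no atoms and
$$\mathbb P(|\xi-\varphi(D)|\le t)>\mathbb P(|\xi|\le t)\tag{D.1}$$
for all $t>0$ and all these parameters. The theorem then follows by taking $(n,P_n)$ to attain the lower limit.

### D.2 Construction of the correction

Let $q$ be the density of $\xi$, and put $\gamma=\mathbb E\xi/s^2$. Choose $a$ and $t_0$ so that always $ka\ge|\gamma|+1$ and $kt_0>|\mathbb E\omega|$. Define
$$\phi(x)=\ell\tanh\{\sinh(ax)/\ell\},\qquad r(z)=\mathbb E\phi(\omega+z).$$
As $\ell\to\infty$, the function $r$ and its derivative converge to
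$$e^{a^2\operatorname{Var}\omega/2}\sinh\{a(\mathbb E\omega+z)\}$$
and its derivative, uniformly in the parameters and in bounded $z$. For the limit, $kr'-|\gamma r|\ge1$. We may therefore fix $\ell$ so that $t\mapsto e^{\gamma t}r(kt)$ has a positive derivative on $[-t_0,t_0]$.

Put
$$\Gamma(t)=q(t)r(kt)-q(-t)r(-kt)=q(0)e^{-t^2/(2s^2)}\{e^{\gamma t}r(kt)-e^{-\gamma t}r(-kt)\}.$$
Then $\Gamma(t)/t$, extended continuously to $t=0$, is positive on $[0,t_0]$. For $t\ge t_0$ we have $r(kt)>0>r(-kt)$, because $\phi$ is odd and strictly increasing and $\omega$ is symmetric about its mean. By compactness, $\Gamma(t)/t$ is bounded away from zero on every bounded interval. We show that $\varphi=\varepsilon\phi$ satisfies (D.1) for small $\varepsilon\in(0,1/\ell]$.

### D.3 Large $t$

We have
$$\mathbb P(\xi>t)-\mathbb P(\xi-\varepsilon\phi(D)>t)=\mathbb P(t<\xi\le t+\varepsilon\phi(D))-\mathbb P(t+\varepsilon\phi(D)<\xi\le t).$$
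The first event on the right contains $\{t<\xi\le t+\varepsilon\phi(1),\ \omega\ge1-kt\}$. The second is contained in $\{t-\varepsilon\ell<\xi\le t,\ \omega<-k(t-1)\}$. The difference is therefore at least
$$\varepsilon\Big\{\phi(1)\,\mathbb P(\omega\ge1-kt)\min_{[t-1,t+1]}q-\ell\,\mathbb P(\omega<-k(t-1))\max_{[t-1,t+1]}q\Big\}.$$
The ratio of the maximum to the minimum is $e^{O(t)}$. The first probability tends to one, and the second is $O(e^{-ct^2})$ for some $c>0$. So the difference is positive for $t\ge t_1$, where $t_1$ does not depend on $\varepsilon$. The lower tail is handled by changing signs. This proves (D.1) for $t\ge t_1$.

### D.4 Bounded $t$

For small $\varepsilon$, the map $x\mapsto x-\varepsilon\phi(kx+\omega)$ has derivative at least $1/2$. Let $x(\varepsilon,t,\omega)$ be its inverse at $t$. All derivatives of $\phi$ are bounded, so the derivatives of this inverse in $(\varepsilon,t)$ of orders one to three are bounded, uniformly in $\omega$.

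It follows that the distribution function
$$H(\varepsilon,t)=\mathbb P(\xi-\varepsilon\phi(D)\le t)=\mathbb E\int_{-\infty}^{x(\varepsilon,t,\omega)}q(z)\,\mathrm dz$$
is continuous, that $\partial_\varepsilon^2\partial_tH$ is bounded, and that $\partial_\varepsilon H(0,t)=q(t)r(kt)$. Taylor expansion of $\int_{-t}^t\partial_tH(\varepsilon,z)\,\mathrm dz$ in $\varepsilon$ gives
$$\mathbb P(|\xi-\varepsilon\phi(D)|\le t)-\mathbb P(|\xi|\le t)=\varepsilon\Gamma(t)+O(\varepsilon^2t).$$
Since $\Gamma(t)/t$ is bounded away from zero on $(0,t_1]$, one sufficiently small $\varepsilon$ gives (D.1) on that interval too. ∎

## E Proof of Proposition 3

### E.1 A least favourable submodel

Expectations are under $P_0$. Let
$$Y^\dagger=\frac Y{G(\eta-)}-\int_{[0,\eta)}M_u\,\mathrm d(1/G)(u),$$
which is bounded and equals $Y^*$ on $(C\ge\eta)$. The measure $\mathrm d(1/G)(u)=\mathbb P(C\in\mathrm du\mid X)/\{G(u)G(u-)\}$ has a density that depends only on $X^u$. For $c<\eta$, the tower property gives
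$$\mathbb E\Big[\int_{(c,\eta)}M_u\,\mathrm d(1/G)(u)\,\Big|\,X^c\Big]=\mathbb E\Big[\frac Y{G(\eta-)}\,\Big|\,X^c\Big]-\frac{M_c}{G(c)}.$$
Under coarsening at random, the law of $X$ given $(C=c,X^c)$ is its law given $X^c$. Hence $\mathbb E[Y^\dagger\mid O]=Y^*$. Integrating (3.1) over $C$ gives $\mathbb E[Y^*\mid X]=Y$. Therefore $\mathbb E[Y^\dagger\mid W]=m(W)$ and
$$\operatorname{Cov}[Y^\dagger,Y\mid W]=\operatorname{Cov}[Y^\dagger,Y^*\mid W]=v(W).$$

Put $b_n(z)=\frac L2\{h_n^2-(z-w)^2\}_+$. For $|u|\le2$, keep the censoring mechanism and give the full data the density
$$1+\frac u2\,b_n(W)\,\frac{Y^\dagger-m(W)}{v(W)}.$$
The law of $W$ is unchanged, and the regression function becomes $m+ub_n/2$. These laws belong to $\mathcal P$ for large $n$ and converge to $P_0$. The standardized estimand moves by $u\Delta/2$, where $\Delta=n^{2/5}Lh_n^2/2$ satisfies $\Delta^2=5\kappa_{\rm lin}$.

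The observed-data density is $1+us_n$, where $s_n=b_n(W)\{Y^*-m(W)\}/\{2v(W)\}$. We have $\sup|s_n|\to0$ and
$$n\,\mathbb Es_n^2\sim\frac{nL^2h_n^5f(w)}{15\,v(w)}=1.$$
The log likelihood ratio is thus $uZ_n-u^2/2+o_{P_0}(1)$, where $Z_n=\sum_is_n(O_i)\to\mathcal N(0,1)$ in distribution.

### E.2 Gaussian limits have affine means

The following argument is in the spirit of the characterizations of normality-preserving maps in Nabeya and Kariya (1986).

Along a subsequence, $(\xi_n,Z_n)$ converges in law under $P_0$ to a pair $(S,Z)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of the error at parameter $u$ is the law of $S-u\Delta/2$ under the tilt $e^{uZ-u^2/2}$. By assumption this law is Gaussian. So for real $t$ and $|u|\le2$,
$$\mathbb E\big[e^{\mathrm itS}e^{uZ-u^2/2}\big]=\exp\{\mathrm it\mu(u)-t^2\Sigma(u)/2\},$$
where $\mu(u)=\mathbb E[Se^{uZ-u^2/2}]$ and $\Sigma(u)=\mathbb E[S^2e^{uZ-u^2/2}]-\mu(u)^2$.

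Since $S$ and $Z$ are each Gaussian, both sides are entire in $u$, and the identity holds on $\mathbb C$. The left side has modulus at most $e^{(\operatorname{Im}u)^2/2}$. Consequently
$$t^2\operatorname{Re}\Sigma(u)+2t\operatorname{Im}\mu(u)+(\operatorname{Im}u)^2\ge0,\qquad t\in\mathbb R,\ u\in\mathbb C.$$
Thus $\operatorname{Re}\Sigma\ge0$ on $\mathbb C$, and $\Sigma$ is constant by Liouville's theorem applied to $e^{-\Sigma}$. The discriminant then gives $(\operatorname{Im}\mu(u))^2\le\Sigma\,(\operatorname{Im}u)^2$. A harmonic function of linear growth is affine, so $\mu(u)=\mu_0+\mu_1u$ with real coefficients and $\mu_1^2\le\Sigma$.

The average of the second moments of the limit laws at $u=2$ and $u=-2$ is therefore at least
$$\mu_1^2+(2\mu_1-\Delta)^2\ge\Delta^2/5=\kappa_{\rm lin}.\qquad∎$$
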